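# Deciding Structural Equivalence of Single-Pass Programs That Build Shared and Cyclic Heaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *streaming heap transducers*, programs that read a list of tagged data values once and build a linked structure. Output nodes may have several pointer fields, may be shared, and may lie on cycles. There are two restrictions: data values are compared only for equality and order, and pointer fields can be overwritten but never read. Two transducers are *structurally equivalent* if they have the same domain and their outputs always unfold to the same, possibly infinite, tree. We prove that structural equivalence is decidable.

The proof computes a bound on the length of a shortest counterexample. We give no complexity estimate for this bound. The same argument decides equivalence of deterministic attributed tree transducers whose inputs are strings, and of deterministic two-tape automata with one two-way head and one one-way head.

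## 1 Introduction

Alur and Černý [1] showed that equivalence is decidable for programs that traverse a list once and assemble an output list by pointer updates. Their nodes have one pointer field, and a cyclic result counts as undefined. Many single-pass routines build something else, such as a circular list, a list of shared suffixes, or a decision diagram. Two correct implementations of such a routine may share nodes quite differently. The natural specification is that a client who follows fields and reads their contents cannot tell the results apart.

We show that this specification can be checked. We keep the two restrictions that the input is read once and that pointer fields of the output are never read. We drop all restrictions on the shape of the output. Our main result (Theorem 2) is that structural equivalence of such programs is decidable, over any linearly ordered data domain that is infinite or explicitly given and finite.

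Sharing is what makes the problem hard. The algorithm of [1] guesses a position at which two outputs differ and locates it with a counter. In a shared heap, a position is a word of field names, and the two programs may construct the corresponding paths in different orders. The same difficulty arises for attributed tree transducers, whose equivalence problem goes back to the early 1980s [6, 14]. To our knowledge it was open even for string inputs, and we settle that case (Corollary 1).

We describe each output by the noncommutative power series of its paths. If its variables commuted, a dimension argument would shorten every long counterexample. We make such an argument available in three steps.

1. Every sufficiently long run has many positions at which one fixed loop can be inserted without loss of rank (Lemma 5).
2. Over a suitable ring, the effect of $n$ copies of this loop is governed by the $n$-th power of a matrix over a commutative field (Lemma 3).
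3. These powers mark the boundaries between the contributions of different parts of the run. An identity that holds for boundedly many $n$ therefore splits into commutative identities of bounded rank (Lemma 2).

The bounds in the last step depend on the loop and not on the rest of the run.

## 2 Streaming heap transducers

### 2.1 Transducer definition

Fix an infinite linearly ordered set $D$ of data values. (A finite domain can be kept in the finite control.) A *data string* is a finite sequence over $\Sigma\times D$, where $\Sigma$ is a finite set of tags.

Fix also finite sets of output tags and of field names. A *heap* is a finite set of nodes. Each node has a tag, a possibly undefined data value, and for each field either a node or `nil`. The *unfolding* of a pointer is the partial function that maps a word of field names to the tag and data value found by following it.

A *streaming heap transducer* has finitely many states, data variables and pointer variables. Initially the heap is empty, the data variables are undefined and the pointers are `nil`. It takes one step per input symbol and a last step on an end marker.

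A step stores the current data value in a variable *curr* and deterministically selects a transition. The choice may depend on the state, the input tag, the relative order of the data variables, which pointers are equal or `nil`, and the tags of the nodes they reference. The transition changes the state and runs a finite sequence of commands of the forms

```
v := v'     v := p.data     p.data := v     p.tag := γ
p := q      p := nil        p := new(γ)     p.f := q
```

The output is the final heap together with a designated pointer `result`. It is undefined if no transition applies or if `nil` is dereferenced.

There is no command `p := q.f`. With it, two pointers could serve as counters, and even emptiness of the domain would be undecidable.

Two transducers are *structurally equivalent* if they are defined on the same inputs and their results have the same unfolding on each such input.

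### 2.2 Examples

Every transducer of [1] is a streaming heap transducer with one field: a string variable is represented by pointers to its first and last nodes.

With two fields, a transducer can copy its input and build a second list whose $i$-th node points to the $i$-th node of the copy. The unfolding lists all suffixes of the input and has quadratic size.

Let `node(x,y)` allocate a node with children `x` and `y`. Repeating `x := node(x,x)` and repeating `(x,y) := (node(x,y), node(y,x))` both produce a complete binary tree, of exponential size. So does a program that works from the root downwards. These programs are structurally equivalent, although they differ in sharing and in allocation order.

Finally, a circular list containing a nonempty string $w$ has the same infinite unfolding as a circular list containing $ww$.

## 3 From transducers to graphs

### 3.1 Pieces and path series

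Fix a finite alphabet $\Delta$ and a width $k$. A *piece* is a finite directed multigraph with $4k$ distinguished vertices, its *ports*. There are $k$ forward and $k$ backward ports on the left, and likewise on the right. The left forward and right backward ports are *entries* and have no incoming edges. The other ports are *exits* and have no outgoing edges.

An edge either carries a letter of $\Delta$ or is *silent*. We require that a vertex with a silent outgoing edge has no other outgoing edge. The product $uv$ identifies the right ports of $u$ with the corresponding left ports of $v$. An empty product consists of silent edges joining corresponding ports.

Suppose that $u$ has no silent cycle. For an entry $x$ and an exit $y$, the *path series* $\Pi(u)[x,y]\in\mathbb N\langle\!\langle\Delta\rangle\!\rangle$ is the sum of the labels of all walks from $x$ to $y$. It is an entry of $(I-M)^{-1}$, where $M$ is the labelled adjacency matrix of $u$.

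A *piece automaton* is a finite automaton whose transitions carry pieces, such that the product along an accepting run never has a silent cycle. We assume that every state lies on an accepting run. We use the same name for a path of the automaton and for its product, and $|w|$ is the number of transitions of $w$. Two right entries $r_1,r_2$ and a right exit $z$ are designated. The *value* of a run is

$$\operatorname{val}(w)=\Pi(w)[r_1,z]-\Pi(w)[r_2,z].$$

### 3.2 The translation

**Proposition 1.** *It is decidable whether two streaming heap transducers have the same domain. If they do, one can construct a piece automaton whose accepting runs all have value zero exactly when the transducers are structurally equivalent.*

*Proof.* Two unfoldings differ if and only if, for some $d_0\in D$, they still differ when each defined data value is replaced by the bit telling whether it equals $d_0$.

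Call a node *live* if a pointer variable references it, and *sealed* otherwise. Since fields are never read, a sealed node never becomes live or changes again. Run the two transducers together, and record the following finite information:

- their states, the aliasing of their pointers, and the tags of live nodes;
- for each field of a live node, whether it holds `nil`, a particular live node, or some sealed node;
- the definedness and relative order of $d_0$, the data variables, and the data values of live nodes.

An abstract transition is determined by an input tag and the place of the new value in this order. Every input, with any $d_0$, gives an abstract run. Conversely, an abstract run can be realized step by step with rational numbers, and the finitely many numbers used embed in $D$. Comparing the domains is thus a finite reachability problem.

We attach a piece to each abstract transition. Between two steps there is a forward port for each live node, and a backward port for each field of a live node that holds a sealed node. There is also a forward port $z$, and every piece joins its left $z$ silently to its right $z$.

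The piece has an inner vertex for each node sealed during the step. For a node $o$ that is live before the step or allocated during it, let $[o]$ be its inner vertex if it has one, and its right forward port otherwise. After the step, a non-`nil` field $o.f$ either holds such a node $o'$ or still holds its old sealed value. Its *target* is $[o']$ in the first case, and the left backward port of $o.f$ in the second. We add the following edges:

- a silent edge from the left forward port of $o$ to $[o]$;
- a silent edge from the right backward port of $o.f$ to its target;
- for each newly sealed $o$, an edge labelled $f$ from $[o]$ to the target of each non-`nil` field $o.f$;
- for each newly sealed $o$, an edge from $[o]$ to the right port $z$, labelled by the tag and abstracted data value of $o$.

In the last step we seal all nodes, and join $r_1,r_2$ silently to the two results, unless these are `nil`. Silent walks keep their direction and stop at inner vertices, so there is no silent cycle. The walks from $r_i$ to $z$ spell each field path of the $i$-th result, followed by the content found there, exactly once. ∎

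### 3.3 Types and ranks

The *type* $\theta(u)$ of a piece is the partial map sending an entry $x$ to an exit $y$ when a silent walk leads from $x$ to $y$. The type of $uv$ is determined by those of $u$ and $v$, so types form a finite monoid $\mathcal M$. An exit is *idle* if it is the image under $\theta(u)$ of an entry on the opposite side.

A *chain* is a product $vs_1vs_2\cdots s_mv$ without silent cycles in which $\theta(v)$ is idempotent and $\theta(vs_tv)=\theta(v)$ for all $t$. We call the displayed copies of $v$ *marked*.

**Lemma 1.** *A chain has type $\theta(v)$. A walk that reaches an idle exit of a marked copy can continue in only one way. The continuation is silent and leads to the corresponding exit of the chain.*

*Proof.* By idempotence, the type of the chain is the product of the types $\theta(vs_tv)$. Let $y=\theta(v)(x)$ be an idle right exit of a marked copy, with $x$ on the left. The suffix of the chain that begins with this copy has type $\theta(v)$. So the unique walk from $x$, which passes through $y$, continues silently to the exit $y$ of that suffix. Left exits are symmetric. ∎

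Let $T(u)$ be the submatrix of $\Pi(u)$ from left entries to non-idle right exits. Define $T'(u)$ symmetrically, from right to left. All words occurring in these matrices are nonempty.

We use the following fact about noncommutative rank.

**Fact** ([11]). *Let $A_0$ and $A_a$ $(a\in\Delta)$ be rational matrices of the same size. The supremum of*

$$\tfrac1c\operatorname{rank}\Big(A_0\otimes I+\sum_a A_a\otimes X_a\Big),$$

*over all $c\ge1$ and all $c\times c$ matrices $X_a$ in characteristic zero, is attained and is a computable integer.*

For a submatrix $T$ of $\Pi(u)$, let $\rho(T)$ be the supremum of $\operatorname{rank}T(X)/c$ over the substitutions $X$ for which $I-M(X)$ is invertible. Up to sign, $T$ is a Schur complement of $I-M$ bordered by constant rows and columns. Hence $\rho(T)$ is a computable integer. It is attained at generic matrices of some size $c$, and, by taking direct sums, at every multiple of $c$. Put $\rho(u)=\rho(T(u))+\rho(T'(u))$.

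Let $vsv$ be a chain. A walk across it ends with a walk across a marked copy, so $T(vsv)$ is a left multiple of $T(v)$. Thus $\rho(T(vsv))\le\rho(T(v))$, and likewise for $T'$. We call $(v,s)$ *stable* if $\rho(vsv)=\rho(v)$. Its *dimension* is the least $c$ at which these four ranks are attained. It can be found by computing generic ranks for $c=1,2,\ldots$.

## 4 Separation by powers

### 4.1 A graded ring

Fix $c\ge1$. For each $a\in\Delta$, take a $c\times c$ matrix $\xi_a$ of commuting indeterminates and a further indeterminate $\eta_a$. Let $L$ be the algebraic closure of $\mathbb C(\xi,\eta)$. Extend the order of vanishing at the origin to a valuation $\nu$ on $L$. A nonzero $\lambda\in L$ is *small* if $\nu(\lambda)>0$. Products of small elements are small, and no complex number is small.

The tensor power $L^{\otimes(d+1)}$ over $\mathbb C$ is an integral domain, since $\mathbb C$ is algebraically closed. Let $L_d$ be its fraction field, so that $L_0=L$. We number the tensor factors by *positions* $0,\ldots,d$. For $x\in L_d$, we write $x^{[p]}$ for its copy on positions $p,\ldots,p+d$ of a larger field.

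Let $\mathcal R=\prod_{d\ge0}L_d$, with multiplication determined by

$$xy=x^{[0]}y^{[d]}\in L_{d+e}\qquad(x\in L_d,\ y\in L_e).$$

Thus the two factors share one position. We write $x_{(d)}$ for the component of degree $d$, and call $x_{(0)}$ the *constant term*. A square matrix over $\mathcal R$ is invertible exactly when its constant term is.

We evaluate path series by the substitution

$$a\longmapsto \xi_a+(\eta_a\otimes1)I. \tag{1}$$

If components are expanded as power series in the copies of $\xi$ and $\eta$, this substitution is defined on all series and respects sums and products. For a path series the components are rational functions, since $I-M$ is sent to an invertible matrix over $\mathcal R$. Indeed, its constant term is unipotent at $\xi=0$. So each path series is sent to a $c\times c$ matrix over $\mathcal R$.

The substitution is injective. Setting $\xi=0$ sends the words $a_1\cdots a_d$ to the linearly independent elements $(\eta_{a_1}\otimes\cdots\otimes\eta_{a_d}\otimes1)I$.

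### 4.2 The separation lemma

Fix $J\in GL_m(L)$ with small eigenvalues. A *system* consists of $\kappa\in\mathcal R$, a row $\alpha$, an $m\times m$ matrix $K$ and a column $\beta$ over $\mathcal R$, such that $J^{-n}-K$ is invertible for all $n\ge0$. It defines the sequence

$$F(n)=\kappa+\alpha\,(J^{-n}-K)^{-1}\beta .$$

**Lemma 2.** *There is a computable increasing function $b$, independent of $c$ and $J$, with the following properties.*

*(a) If $F(n)=0$ for $0\le n<b(m)$, then $F(n)=0$ for all $n\ge0$.*

*(b) Consider systems indexed by $1\le i\le j\le N$. Suppose that each entry of $\kappa,\alpha,K,\beta$ is the sum of a function of $i$ and a function of $j$. If $F^{ij}$ is the zero sequence for $i<j$, and $F^{ii}$ is not the zero sequence for any $i$, then $N\le b(m)$.*

*Proof.* An *exponential polynomial* is a sequence $\sum_\lambda q_\lambda(n)\lambda^n$ with distinct nonzero bases $\lambda$ and polynomials $q_\lambda$. Its *order* is $\sum_\lambda(1+\deg q_\lambda)$. In characteristic zero, a nonzero exponential polynomial of order at most $h$ is nonzero at some $0\le n<h$.

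*Expansion.* Write $(J^{-n}-K_{(0)})^{-1}=\Phi(n)/\delta(n)$, where

$$\delta(n)=\det(I-K_{(0)}J^n),\qquad \Phi(n)=J^n\operatorname{adj}(I-K_{(0)}J^n).$$

The entries of $\Phi$, and also $\delta-1$, are exponential polynomials. Their bases are nonempty products of at most $m$ eigenvalues of $J$, and so are small. Consider any linear combination of products that use one entry of $\Phi$, or $\delta$, at each of at most $h$ fixed positions. Its order is at most

$$o(h)=(hm^2+1)(m+1)^{mh}.$$

For a tuple $\mathbf d=(d_0,\ldots,d_r)$ with $r\ge1$ and $d_1,\ldots,d_{r-1}\ge1$, put

$$\gamma_{\mathbf d}(n)=\alpha_{(d_0)}\Phi(n)K_{(d_1)}\Phi(n)\cdots K_{(d_{r-1})}\Phi(n)\beta_{(d_r)} .$$

This term has degree $|\mathbf d|=\sum_s d_s$. Its factors $\Phi$ occupy the distinct positions $p_s=d_0+\cdots+d_{s-1}$, for $1\le s\le r$. Let $P(\mathbf d)$ be the set of these positions. For $r=0$, put $\gamma_{\mathbf d}=\kappa_{(d_0)}$ and $P(\mathbf d)=\emptyset$. A tuple is determined by its degree and its set of positions. The geometric series gives

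$$F(n)_{(e)}=\sum_{|\mathbf d|=e}\frac{\gamma_{\mathbf d}(n)}{\prod_{p\in P(\mathbf d)}\delta(n)^{[p]}}. \tag{2}$$

Call the system *null* if every $\gamma_{\mathbf d}$ is the zero sequence. A null system has $F=0$.

*Proof of (a).* Suppose that the system is not null, and let $e$ be the least degree of a nonzero term. We claim that, for each fixed $n$, the terms of degree $e$ with $\gamma_{\mathbf d}(n)\ne0$ use at most $m$ positions altogether.

Let $q_1<\cdots<q_h$ be such positions. For each $t$, choose a term that is nonzero at $n$ and uses $q_t$. Cut it at that position, writing it as $A_t\Phi(n)B_t$, where the row $A_t$ has degree $q_t$. For $t<t'$, the product $A_t\Phi(n)B_{t'}$ is a term of degree less than $e$, and hence is zero. Embed all the products $A_t\Phi(n)B_{t'}$ in $L_{2e}$, placing the displayed $\Phi$ at position $e$. The resulting $h\times h$ matrix is triangular with nonzero diagonal, and it factors through the $m\times m$ matrix $\Phi(n)^{[e]}$. So $h\le m$, as claimed.

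In particular, each nonzero term of degree $e$ has $r\le m$, and is therefore nonzero at some $n<o(m)$. By the claim, the union $P$ of the position sets of these terms has at most $m\,o(m)$ elements. By (2),

$$F(n)_{(e)}\prod_{p\in P}\delta(n)^{[p]}=\sum_{|\mathbf d|=e}\gamma_{\mathbf d}(n)\prod_{p\in P\setminus P(\mathbf d)}\delta(n)^{[p]}. \tag{3}$$

This is an exponential polynomial of order at most $o(m\,o(m))$. We show that it is nonzero.

Each base in (3) is a pure tensor whose factors are small or equal to $1$. Its *support* is the set of positions of its small factors. The support is determined by the base, because equal pure tensors have factors that are proportional over $\mathbb C$. The summand for $\mathbf d$ has only supports containing $P(\mathbf d)$, and its part with support exactly $P(\mathbf d)$ is $\gamma_{\mathbf d}$. Choose a nonzero term with $P(\mathbf d)$ minimal under inclusion. No other summand can cancel it.

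Thus a system that is not null has $F(n)\ne0$ for some $n<o(m\,o(m))$. This proves (a). It also shows that $F=0$ holds only for null systems.

*Proof of (b).* The systems with $i<j$ are null. For each $i$, the proof of (a) gives $r\le m$, $n<o(m)$ and a tuple $\mathbf d$ of length $r+1$ with $\gamma^{ii}_{\mathbf d}(n)\ne0$. It suffices to bound the number of indices $i$ that yield a given pair $(r,n)$.

Let $\Omega$ be the fraction field of the tensor product of copies of $L$ indexed by $\{0,\ldots,r\}\times\mathbb N$. For a tuple $\mathbf d$ of length $r+1$, define an embedding $\iota_{\mathbf d}:L_{|\mathbf d|}\to\Omega$ as follows. Put $p_0=0$, and send position $p$ to the copy $(s,p-p_s)$, where $s$ is the largest index with $p_s\le p$.

The $s$-th factor $\Phi$ is always placed in copy $(s,0)$. The placement of the factor of degree $d_s$ depends only on $s$ and $d_s$. Consequently the series

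$$\Gamma(i,j)=\sum_{\mathbf d}\iota_{\mathbf d}\big(\gamma^{ij}_{\mathbf d}(n)\big)\,t_0^{d_0}\cdots t_r^{d_r}\ \in\ \Omega[[t_0,\ldots,t_r]]$$

factors as $\hat\alpha\,\Phi_1\hat K_1\Phi_2\cdots\hat K_{r-1}\Phi_r\,\hat\beta$. Here $\Phi_s$ is a copy of $\Phi(n)$, and each hatted factor is the generating series of the embedded components of $\alpha$, $K$ or $\beta$. For $r=0$, the series is just $\hat\kappa$.

Each entry of a hatted factor, and of a copy of $K_{(0)}$, is a function of $i$ plus a function of $j$. The series $\Gamma(i,j)$ is a fixed polynomial in these entries. Its degree and its number of variables are bounded in terms of $m$. Expanding it gives

$$\Gamma(i,j)=\sum_{l=1}^{h}f_l(i)\,g_l(j),$$

where $h$ has a computable bound depending only on $m$. The right-hand side defines an $N\times N$ matrix of rank at most $h$ over a commutative domain. It vanishes above the diagonal, so at most $h$ diagonal entries are nonzero. Hence $N\le(m+1)\,o(m)\,h$. ∎

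## 5 Iterating a stable loop

Let $(v,s)$ be stable, of dimension $c$. Suppose that the pieces $Z_n=v(sv)^n$, for $n\ge0$, have no silent cycles. We evaluate all path series by (1), and regard matrices of $c\times c$ blocks as matrices over $\mathcal R$.

**Lemma 3.** *There are an invertible matrix $J$ over $L$, of size at most $2kc$ and with small eigenvalues, and matrices $\Pi_\infty,A,B,K_*$ over $\mathcal R$, such that for all $n\ge0$ the matrix $J^{-n}-K_*$ is invertible and*

$$\Pi(Z_n)=\Pi_\infty+A\,(J^{-n}-K_*)^{-1}B. \tag{4}$$

*Moreover, $\Pi_\infty[x,y]=0$ whenever $y$ is a non-idle exit on the side opposite to $x$.*

*Proof.* We compress the walks across each marked copy, obtain an invertible recurrence, and solve it.

*Rank factorization.* Write $T=T(v)$, $T'=T'(v)$, $a=c\rho(T)$ and $a'=c\rho(T')$. The constant term of $T$ has rank $a$. Choose an invertible $a\times a$ submatrix of $T$. We show that its Schur complement is zero.

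For each $d$, map $x\in\mathcal R$ to the upper triangular matrix with entries $x_{(q-p)}^{[p]}$, for $0\le p\le q\le d$. This is a ring homomorphism. It sends $T$ to an evaluation of $T(v)$ at matrices of size $c(d+1)$, which has rank at most $a(d+1)$. The image of the chosen submatrix already has this rank. So the Schur complement vanishes in all degrees up to $d$, for every $d$.

Hence $T=PQ$ over $\mathcal R$, with inner dimension $a$. Similarly $T'=P'Q'$, with inner dimension $a'$.

*The recurrence.* Place row vectors $x$ and $y$ on the left and right entries of $Z_n$, and propagate them along walks, multiplying on the right by the labels. By Lemma 1, whatever reaches an idle exit of a marked copy may be sent directly to the corresponding exit of $Z_n$. We do so. The resulting flow is the unique solution of a finite linear system, since there are no silent cycles. Uniqueness also holds for the constant terms of this system, over $L$.

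Number the marked copies $0,\ldots,n$. Let $x_d$ and $y_d$ be the flows entering copy $d$ from the left and from the right, so that $x_0=x$ and $y_n=y$. For suitable submatrices $R,R',C,C'$ of $\Pi(v)$, this copy emits

- $x_dT+y_dR'$ at its non-idle right exits;
- $x_dR+y_dT'$ at its non-idle left exits;
- $x_dC+y_dC'$ at its idle exits.

Put $g_d=x_dP$ and $h_d=y_dP'$. The region between copies $d$ and $d+1$ consists of $s$ and the reflections $R'$ and $R$. It is fed by $g_dQ$ and $h_{d+1}Q'$. Therefore, for a fixed matrix $W$,

$$(x_{d+1},y_d)=(g_d,h_{d+1})\,W. \tag{5}$$

Multiplying by $P$ and $P'$ gives equations

$$g_{d+1}=g_dG+h_{d+1}H,\qquad h_d=g_dH'+h_{d+1}G'. \tag{6}$$

Conversely, by (5), each solution of (6) with $g_0=xP$ and $h_n=yP'$ comes from a flow.

Taking $n=1$ shows that $T(vsv)=PGQ$. By stability, its constant term has rank $a$, so $G$ is invertible. Likewise $G'$ is invertible. Thus (6) can be solved in both directions, and is equivalent to

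$$(g_{d+1},h_{d+1})=(g_d,h_d)\,\Theta$$

for some $\Theta\in GL_{a+a'}(\mathcal R)$.

*Eigenvalues.* Let $E_+$ be the sum of the generalized row eigenspaces of $\Theta_{(0)}$ whose eigenvalues have positive valuation. Define $E_-$ likewise for negative valuation. Over the completion of $L$, the span of $E_+$ consists of the vectors whose images under $\Theta_{(0)}^d$ tend to zero.

Consider constant terms, fix $x$, and put $y=0$. A walk that reaches copy $d$ has crossed $d$ marked copies through non-idle exits, so its label has length at least $d$. Hence $(g_d,h_d)$ converges as $n\to\infty$, and the limits tend to zero as $d\to\infty$. The limit of $(g_0,h_0)$ thus lies in the span of $E_+$.

Its first component $xP_{(0)}$ is an arbitrary vector of $L^a$. So $E_+$ projects onto the $g$-coordinates. Symmetrically, $E_-$ projects onto the $h$-coordinates. Since $E_+\cap E_-=0$ and the total dimension is $a+a'$, the two spaces are complementary, and both projections are bijective. In particular, no eigenvalue of $\Theta_{(0)}$ lies in $\mathbb C$.

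*Removing the higher degrees.* There is a matrix $X$ over $\mathcal R$ with $X_{(0)}=I$ and $X\Theta=\Theta_{(0)}X$. In degree $d\ge1$, this equation reads

$$\Theta_{(0)}^{[0]}X_{(d)}-X_{(d)}\Theta_{(0)}^{[d]}=\sum_{e<d}X_{(e)}\Theta_{(d-e)},$$

where the left side is computed over the field $L_d$. The two copies of $\Theta_{(0)}$ have no common eigenvalue, as such an eigenvalue would lie in $\mathbb C$. So this Sylvester equation has a solution, and $X$ is constructed degree by degree.

Multiply row bases of $E_+$ and $E_-$ by $X$, obtaining matrices $X_+$ and $X_-$. The solutions of (6) are then exactly

$$(g_d,h_d)=\varphi J_+^{\,d}X_++\psi J_-^{\,n-d}X_-, \tag{7}$$

where $\varphi,\psi$ are arbitrary rows over $\mathcal R$. The matrices $J_\pm$ are invertible over $L$ and have small eigenvalues. The $g$-block of $X_+$ and the $h$-block of $X_-$ are invertible.

*Boundary conditions.* Put $J=J_+\oplus J_-$ and $\mu=(\varphi,\psi)J^n$. Inverting those two blocks turns the conditions $g_0=xP$ and $h_n=yP'$ into

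$$(\varphi,\psi)=(x,y)A+\mu K_*. \tag{8}$$

Here $A$ is block diagonal, and neither $A$ nor $K_*$ depends on $n$. Equivalently, $\mu(J^{-n}-K_*)=(x,y)A$. Over $L$, zero input forces zero flow, and hence $\mu=0$. So $J^{-n}-K_*$ is invertible.

The non-idle outputs are $xR+h_0Q'$ on the left and $yR'+g_nQ$ on the right. The idle output is

$$xC+yC'+\sum_{d<n}(x_{d+1}C+y_dC').$$

Substitute (5) and (7), and use $\sum_{d<n}J_\pm^d=(I-J_\pm^n)(I-J_\pm)^{-1}$. Every output becomes a linear function of $x,y,\varphi,\psi,\mu$ with coefficients independent of $n$. By (8), the whole output has the form $(x,y)\Pi_\infty+\mu B$. This gives (4).

Finally, discard the terms containing $\mu$. Then $\varphi$ and $h_0$ depend only on $x$, while $\psi$ and $g_n$ depend only on $y$. This is the stated property of $\Pi_\infty$. ∎

## 6 Decision Problems

### 6.1 Bounding a shortest counterexample

Fix a piece automaton of width $k$. A *counterexample* is an accepting run with nonzero value. A path of the automaton is *reducible* if it is a chain

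$$v\,s_0\,v\,s_1\,v\cdots s_m\,v,$$

with $v$ nonempty, that satisfies the following conditions. The pair $(v,s_0)$ is stable. If $c$ is its dimension and $b_0=b(6kc)$, then $m\ge c^2b_0+2$ and $|s_t|\ge3b_0|s_0v|$ for all $t\ge1$. By Section 3.3, reducibility is decidable.

**Lemma 4.** *A shortest counterexample has no reducible factor.*

*Proof.* Suppose that it has one. Write the counterexample as $w=w_L\,vs_1v\cdots s_mv\,w_R$. For $1\le i\le j<m$, put

$$U_i=s_1v\cdots vs_i,\qquad V_j=s_{j+1}v\cdots vs_m,\qquad Z_n=v(s_0v)^n,$$

$$w_{ij}(n)=w_L\,Z_n\,U_i\,Z_n\,V_j\,Z_n\,w_R .$$

All these paths are accepting runs, and $w_{ii}(0)=w$. If $i<j$ and $n<b_0$, then $w_{ij}(n)$ is shorter than $w$, and so has value zero.

Form a weighted graph on the ports of the seven displayed factors, using their evaluated path series as weights. The middle five factors form a chain. By Lemma 1, we may redirect every edge that leads to an idle exit of a factor $Z_n$ to the corresponding exit of this chain. Let $M(n)$ be the resulting adjacency matrix. Then $\operatorname{val}(w_{ij}(n))$ is the difference of two blocks of $(I-M(n))^{-1}$.

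Apply Lemma 3 to the three copies of $Z_n$, and take direct sums. Reusing the notation of that lemma, we get

$$M(n)=M_\infty+A(J^{-n}-K_*)^{-1}B,$$

where $J$ now has size at most $6kc$. Only $M_\infty$ depends on $i$ and $j$.

The determinant of the constant term of $I-M(n)$ is a power series in $\xi$. It equals $1$ at the origin, since there is no silent cycle, and so it has valuation zero. As $J^n\to0$, these determinants converge to the corresponding determinant for $I-M_\infty$. That determinant is therefore nonzero, and $Y=(I-M_\infty)^{-1}$ exists.

Divide the ports into those of $U_i$, those of $V_j$, and the remaining *outer* ports. By the last assertion of Lemma 3 and the redirection, an edge of $M_\infty$ either stays in its class or leads to an outer port. So $I-M_\infty$ is block triangular, and each row of $Y$ depends only on $i$ or only on $j$.

Put $K=K_*+BYA$, and compare the two Schur complements of

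$$\begin{pmatrix}I-M_\infty&-A\\-B&J^{-n}-K_*\end{pmatrix}.$$

They are $I-M(n)$ and $J^{-n}-K$. Hence the latter is invertible, and

$$(I-M(n))^{-1}=Y+YA\,(J^{-n}-K)^{-1}BY .$$

Thus each of the $c^2$ entries of the evaluated series $\operatorname{val}(w_{ij}(n))$ is the sequence of a system. Every entry of that system is the sum of a function of $i$ and a function of $j$.

For $i<j$, these sequences are zero by Lemma 2(a). For $i=j$, at least one of them is nonzero at $n=0$, since (1) is injective. Lemma 2(b) gives $m-1\le c^2b_0$, a contradiction. ∎

**Lemma 5.** *Every sufficiently long path has a reducible factor.*

*Proof.* Suppose not. By König's lemma, there is an infinite path with no reducible factor. Such paths form a closed, shift-invariant set. This set therefore contains a *recurrent* path $\omega$, in which every factor occurs infinitely often [13].

By Ramsey's theorem, some nonempty factor of $\omega$ has idempotent type. Among the idempotent types of nonempty factors, choose $\theta$ with $|\theta\mathcal M\theta|$ least. Among the nonempty factors of type $\theta$, choose $v$ with $\rho(v)$ least.

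Take infinitely many disjoint occurrences of $v$. Colour each pair by the type of the factor $vsv$ that it spans. Ramsey's theorem gives an infinite set of occurrences whose pairs all have one colour $\theta'$. Since $\theta$ is idempotent, three of these occurrences show that $\theta'\theta'=\theta'$. Also $\theta'\in\theta\mathcal M\theta$, so $\theta'\mathcal M\theta'\subseteq\theta\mathcal M\theta$. By minimality the two sets are equal, and hence $\theta=\theta\theta'=\theta'$.

Any finite selection of these occurrences thus spans a chain. Let the first two span $vs_0v$. The choice of $v$ makes $(v,s_0)$ stable, and this pair fixes $c$ and $b_0$. Selecting enough further occurrences, far enough apart, gives a reducible factor of $\omega$. This is a contradiction. ∎

**Theorem 1.** *Given a piece automaton, one can compute a number $\ell$ such that, if some accepting run has nonzero value, then one of length less than $\ell$ does. It is decidable whether all accepting runs have value zero.*

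*Proof.* Search for an $\ell$ such that every path of length $\ell$ has a reducible factor. The search ends by Lemma 5, and Lemma 4 gives the first assertion. The value of a single run is the behaviour of a finite weighted automaton over $\mathbb Q$, so it can be tested for zero [15]. ∎

### 6.2 Equivalence checking

**Theorem 2.** *Structural equivalence of streaming heap transducers is decidable.*

*Proof.* Combine Proposition 1 and Theorem 1. ∎

Theorem 1 also applies to devices that move in both directions over a string on a finite alphabet. A *deterministic two-way string-to-tree transducer* has at most one rule for each state $q$ and each letter or end marker. A rule has the form

$$q\to(q',e)\qquad\text{or}\qquad q\to\gamma\big((q_1,e_1),\ldots,(q_r,e_r)\big),$$

with head moves in $\{-1,0,1\}$. Its output is a possibly infinite tree. A subtree is undefined where the computation blocks or loops without output.

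A deterministic attributed tree transducer [9] with string input is such a device. Its attributes are states, and larger right-hand sides are split using stationary moves. In its usual semantics, the output is defined only when the tree is finite and has no undefined subtree.

**Corollary 1.** *Equivalence is decidable for deterministic two-way string-to-tree transducers, and for deterministic attributed tree transducers with string input.*

*Proof.* The configuration graph is a product of one piece per input position. A rule of the first kind gives a silent edge. A rule of the second kind gives edges labelled $1,\ldots,r$ to the successor configurations, and an edge labelled $\gamma$ to the port $z$, as in Proposition 1. We may assume that the computation starts at the right end. Take the union of the graphs of the two transducers.

Lying on a silent cycle is definable in monadic second-order (MSO) logic over the input. So a finite automaton can guess and verify which edges to delete in order to remove these cycles. This changes no walk to $z$, and Theorem 1 applies.

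For the usual semantics of attributed transducers, the domains are MSO-definable and hence effectively regular. We compare them first, and then restrict the piece automaton to the common domain. ∎

**Corollary 2.** *Equivalence is decidable for deterministic two-tape finite automata whose first head is two-way and whose second head is one-way.*

*Proof.* We may assume that the automaton keeps the symbol last read from the second tape in its state, and reads that tape through its end marker before accepting. For a first tape $w$, take the graph on pairs of a state and a position of $w$. Reading a symbol of the second tape gives an edge labelled by that symbol. Acceptance gives an edge to $z$ with a fresh label. All other moves are silent.

By determinism, the path series lists once each second tape that is accepted with $w$. Remove silent cycles as in Corollary 1, and apply Theorem 1. ∎

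## 7 Related Work

Our model extends that of Alur and Černý [1]. The live nodes and the order abstraction in Proposition 1 are taken from their treatment of list programs. For their model they obtain a PSPACE bound, which our argument does not recover.

Equivalence is decidable for MSO tree transducers [7] and for streaming tree transducers [2]. Both have outputs of linear size. Bloem and Engelfriet [4] showed that adding sharing and unfolding to MSO transductions gives attributed tree transducers with look-around. Courcelle and Franchi-Zannettacci [6] studied equivalence of attribute systems and decided it for a non-nested subclass. Maneth [14] surveys the area.

Methods based on polynomial ideals decide equivalence of top-down tree-to-string transducers [16] and zeroness of polynomial automata [3]. Equivalence is also decidable for copyful streaming string transducers [8]. These models allow exponential outputs, but do not provide shared holes that are filled later, or cycles. Bojańczyk and Schmude [5] apply automata over rings with division to graph transductions, and decide equivalence up to a relaxation of isomorphism based on counting walks. Summarizing a graph fragment by walk series follows their approach. Our series must also retain the order of field names, so their variables do not commute.

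Harju and Karhumäki [10] used division rings to decide equivalence of deterministic one-way multitape automata, and Worrell [17] gave a proof using matrix algebras. Corollary 2 extends the two-tape case by letting one head move in both directions. The $\eta$-part of substitution (1) is the superdiagonal substitution used in [17].

Several other ingredients are classical. Pumping a factor of stable rank goes back to Jacob [12]. Transfer matrices, their splitting into decaying modes, and conjugation by Sylvester equations are standard for linear difference systems. What is new here is Lemma 2, and its use with three inserted loops to obtain a bound that is independent of the surrounding run.

## 8 Conclusions

Structural equivalence is decidable for single-pass programs that build heaps of any shape, provided that they never read pointer fields and compare data only by equality and order.

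Two questions remain. The first is complexity: Lemma 5 rests on compactness, and we have not estimated the bound in Theorem 1. The second is the extension to tree inputs, which would decide equivalence of all deterministic attributed tree transducers. Our proof needs one fixed piece to recur many times. Along a branch of a tree, the pieces contain arbitrarily large side subtrees and need not recur.

## References

1. R. Alur, P. Černý. Algorithmic verification of single-pass list processing programs. arXiv:1007.4958, 2010.
2. R. Alur, L. D'Antoni. Streaming tree transducers. *J. ACM* 64, 2017. arXiv:1104.2599.
3. M. Benedikt, T. Duff, A. Sharad, J. Worrell. Polynomial automata: zeroness and applications. *LICS*, 2017.
4. R. Bloem, J. Engelfriet. A comparison of tree transductions defined by monadic second order logic and by attribute grammars. *J. Comput. Syst. Sci.* 61, 2000.
5. M. Bojańczyk, J. Schmude. Some remarks on deciding equivalence for graph-to-graph transducers. *MFCS*, 2020.
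6. B. Courcelle, P. Franchi-Zannettacci. On the equivalence problem for attribute systems. *Information and Control* 52, 1982.
7. J. Engelfriet, S. Maneth. The equivalence problem for deterministic MSO tree transducers is decidable. *Inf. Process. Lett.* 100, 2006.
8. E. Filiot, P.-A. Reynier. On streaming string transducers and HDT0L systems. arXiv:1412.0537, 2014.
9. Z. Fülöp. On attributed tree transducers. *Acta Cybernetica* 5, 1981.
10. T. Harju, J. Karhumäki. The equivalence problem of multitape finite automata. *Theor. Comput. Sci.* 78, 1991.
11. G. Ivanyos, Y. Qiao, K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. *Computational Complexity* 27, 2018.
12. G. Jacob. Un théorème de factorisation des produits d'endomorphismes de $K^N$. *J. Algebra* 63, 1980.
13. M. Lothaire. *Algebraic Combinatorics on Words*, Chapter 1. Cambridge University Press, 2002.
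14. S. Maneth. A survey on decidable equivalence problems for tree transducers. *Int. J. Found. Comput. Sci.* 26, 2015.
15. M.-P. Schützenberger. On the definition of a family of automata. *Information and Control* 4, 1961.
16. H. Seidl, S. Maneth, G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. *J. ACM* 65, 2018. arXiv:1503.09163.
17. J. Worrell. Revisiting the equivalence problem for finite multitape automata. *ICALP*, 2013. arXiv:1303.6704.
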